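# The Query Cost of Smoothed Stationarity for Discontinuous Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss made of plateaus and jumps has no useful gradient, but its local average does. Le (2026) bounds the squared gradient of such an average along the PolyStep iterates by an $O(T^{-1/2})$ term plus a bias floor, under confinement, derivative, and saturation assumptions. We keep this target and the rotated polytope probes, and change the update. For any bounded measurable loss on $P$ parameter blocks, $N$ evaluations then give an expected squared gradient of $O((P/N)^{2/3})$, with no floor and none of those three assumptions. With a smoother kernel we also obtain $O(P^{1/4}N^{-1/2})$, which is informative before the budget covers one PolyStep iteration. We prove lower bounds for all algorithms that do not substantially increase the smoothed loss. The second rate is optimal up to constants for $\sqrt P\le N\lesssim P^{3/2}$. The first is optimal up to logarithms, jointly in $P$ and $N$, for $\log^3N\lesssim P\le N^{1/7}$. Both lower bounds hold for piecewise-constant binary losses evaluated without noise.

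## 1 Introduction

When a model contains thresholds or discrete decisions, an optimizer may see nothing but the values of a discontinuous loss. A natural goal is then a point where a fixed local average of the loss has a small gradient.

PolyStep (Le, 2026) pursues this goal by splitting the parameters into $P$ blocks, probing each block along a rotated polytope, and weighting the directions by a softmax. Its main guarantee, Theorem 4.8 of that paper, has two terms. The first decreases as $T^{-1/2}$ over $T$ iterations. Its constant contains a factor $P$ and each iteration costs $\Theta(P)$ evaluations, so the best step size makes it of order $P/\sqrt N$ after $N$ evaluations. The second is a floor that more iterations do not reduce and that can grow as $P^3$.

Nguyen et al. (2026) extend the analysis to momentum and retain a floor. For a different product kernel, Miasojedow and Zakrzewski (2026) obtain a floor-free bound with exponent $1/2$. We ask: *how many evaluations does this target require, as a function of both accuracy and dimension?*

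Our answer has three parts:

- We remove the floor and obtain the rate $(P/N)^{2/3}$ for every kernel allowed by Le's theorem. The loss need only be bounded and measurable (Theorem 4.4(a)).
- We show that a random step in all blocks incurs a curvature cost of order $\sqrt P$, where the descent lemma charges order $P$. This gives the rate $P^{1/4}N^{-1/2}$ for smoother kernels (Theorem 4.4(b)).
- We prove that each rate is optimal in a range of budgets, the first up to logarithms, among algorithms that increase the smoothed loss by at most a small constant (Theorem 4.5).

Together, the upper bounds reach gradient norm $\nu$ with $O(\min\{P\nu^{-3},\sqrt P\,\nu^{-4}\})$ evaluations. They concern a modified update, and some modification is necessary. Le exhibits losses on which all single-block probes tie, so that PolyStep never moves, although the target gradient is nonzero. The recursion behind our first rate comes from variance reduction for policy gradients (Section 5). To our knowledge, the second rate and the two lower bounds are new.

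## 2 Problem Setting

Write $x=(x_1,\ldots,x_P)$, with blocks in $\mathbb R^{d_p}$ and $d_p\ge2$. Let $f(x)$ be the loss in these search coordinates, and start at $x=0$. Given a radial probability density $m(u)=M(\|u\|)$ on one block, the target is
$$
F(x)=\mathbb E f(x+U),\qquad U\sim\mu:=m^{\otimes P}.
$$

**Assumption 1 (Loss, oracle, and kernel).**

1. The loss $f$ is measurable with values in $[0,1]$.
2. An evaluation at $y$ returns $\hat f(y)\in[0,1]$, whose mean is $f(y)$ conditional on the history and the current probe draws. Evaluations within one call to an estimator of Section 3 may share a minibatch.
3. The profile $M$ is $C^2$, nonincreasing, constant near $0$, and zero on $[1,\infty)$.

Le's tail kernel has $M(r)\propto\int_r^\infty q_{\rm mix}(\rho)\rho^{1-d_p}\,d\rho$. Here $q_{\rm mix}$ is a finite mixture of rescaled jitter densities $q$, supported away from zero. That paper assumes $q\in W^{2,1}$, which implies $q\in C^1$ and hence $M\in C^2$. If $q\in C^3$, as for its mollifier jitter, then $M\in C^4$.

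With an isometric search map, $\|\nabla F\|$ is exactly the quantity $\|\nabla_{\mathcal S}\mathcal L_\delta\|$ bounded there. For a loss range $J$ and outer kernel radius $\delta$, rescaling multiplies our squared-gradient bounds by $(J/\delta)^2$. Since we do not assume that the iterates stay in a compact set, we bound the sampled losses wherever they are evaluated.

A plateau with a very poor loss also has a small gradient. To exclude this answer, call an algorithm *admissible* if its output satisfies
$$
\mathbb E F(\hat x)\le F(0)+\tfrac18
$$
on every instance. Let $\mathcal R(N,P)$ be the infimum, over admissible randomized algorithms making at most $N$ evaluations, of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$. Queries may be adaptive, and queries and outputs may lie anywhere.

## 3 Algorithm

We use two estimators, each drawing fresh randomness at every call. Both involve the block score $w=-\nabla m/m$, defined where $m>0$. For $U\sim\mu$, write $W=(W_i)_i$ with $W_i=w(U_i)$.

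### 3.1 Joint Probes and Weights

Fix unit vertices $v_1,\ldots,v_V\in\mathbb R^{d_p}$ with zero sum, such as a regular simplex. Independently in each block, draw a Haar rotation $R_i$ and a radius $r_i$ distributed as $\|U_i\|$. Vertex $v$ perturbs all blocks at once:
$$
U^v=(r_iR_iv_v)_i,\qquad W^v=(w(U_i^v))_i,\qquad C_v=\hat f(x+U^v).
$$
With $\bar C$ the mean cost, set
$$
p_v=\frac{1+\bar C-C_v}{V}\in\Big[0,\frac2V\Big].
$$
Draw a label $v^*\sim p$ and return $G(x)=-W^{v^*}$.

These weights minimize $\sum_vC_vp_v+\frac V2\sum_vp_v^2$ over probability vectors, so they replace PolyStep's entropy by a quadratic regularizer. One call costs $V$ evaluations, whatever the number of blocks.

### 3.2 Curvature Correction

The second estimator measures how the gradient changes along a displacement $h$. Independently draw $y$ uniformly on the segment $[x,x+h]$, a perturbation $U\sim\mu$, and a uniform block index $I$. Form $U'$ from $U$ by replacing block $I$ with a uniform point of the unit ball, whose volume is $\omega$. Return $\Gamma(x,h)$ with blocks
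$$
\Gamma_i=\hat f(y+U)\,W_i\sum_{j\ne i}\langle W_j,h_j\rangle
+\mathbf 1\{i=I\}\,P\omega\,\hat f(y+U')\,\nabla^2m(U_i')h_i .
$$
This costs two evaluations. We sample the diagonal term separately because $\nabla^2m/m$ can have infinite variance under Assumption 1.

### 3.3 Optimization Steps

The **plain update** is $x_{t+1}=x_t-\eta G(x_t)$.

The **corrected update** takes $g_0$ to be the mean of $T$ calls to $G(0)$ and iterates
$$
x_{t+1}=x_t-\eta g_t,\qquad
g_{t+1}=(1-\beta)\big(g_t+\Gamma(x_t,-\eta g_t)\big)+\beta G(x_{t+1}).
$$

Here $t$ counts iterations and $x_0=0$. Both methods return $\hat x$ drawn uniformly from $x_0,\ldots,x_{T-1}$, and both use at most $(2V+2)T$ evaluations.

## 4 Theoretical Analysis

We first show that the estimators are unbiased for the joint smoothing. We then bound the curvature met by a random step, derive the two rates, and state the lower bounds. In Sections 4.1–4.3, constants depend only on the block kernel $m$.

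### 4.1 From Probe Costs to Exact Derivatives

The score is unbounded near the edge of the kernel's support. Monotonicity of the profile nevertheless controls its moments.

**Lemma 4.1 (Kernel regularity).** *We have $\mathbb EW_1=0$ and $\mathbb EW_1W_1^\top=\mathcal I\cdot\mathrm{Id}$ with $\mathcal I<\infty$. If $M\in C^4$, then $\mathbb E\|W_1\|^4<\infty$, and $m^{1/4}$ and $\nabla\sqrt m$ are Lipschitz.*

*Proof.* The Landau–Kolmogorov inequality on a half-line states that $\|g^{(j)}\|_\infty\le C_r\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$ for $0<j<r$. Apply it to $M$ on $[\rho,\infty)$, where the supremum of $M$ is $M(\rho)$. If $M\in C^r$, this gives $|M^{(j)}|\le CM^{1-j/r}$ pointwise.

For $r=2$, the function $m\|w\|^2$ is therefore bounded, and radial symmetry gives the first claim. For $r=4$, since $M'$ vanishes near zero, we get $\|\nabla m\|\le Cm^{3/4}$ and $\|\nabla^2m\|\le Cm^{1/2}$. Thus $m\|w\|^4$, $\nabla m^{1/4}$, and $\nabla^2\sqrt m$ are bounded on the ball $\{m>0\}$. Both $m^{1/4}$ and $\nabla\sqrt m$ tend to zero at its boundary, so they are Lipschitz everywhere. ∎

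**Lemma 4.2 (Estimators and smoothness).** *There is $K_1\ge2$ such that $\|\nabla F\|^2\le K_1$, the gradient $\nabla F$ is $L$-Lipschitz with $L=\sqrt{K_1}$, and*
$$
\begin{aligned}
\mathbb EG(x)&=\nabla F(x), & \mathbb E\|G(x)\|^2&\le K_1P,\\
\mathbb E\Gamma(x,h)&=\nabla F(x+h)-\nabla F(x),\quad & \mathbb E\|\Gamma(x,h)\|^2&\le K_1P\|h\|^2 .
\end{aligned}
$$

*Proof.* Since $\mu\in C_c^2$, we may differentiate $F(x)=\int f(y)\mu(y-x)\,dy$ twice under the integral. The first derivative is $\nabla F(x)=\mathbb E[f(x+U)W]$, so $|\langle\nabla F,h\rangle|\le\sqrt{\mathcal I}\|h\|$.

Each $U^v$ has law $\mu$. Also $\sum_vW^v=0$, because $w$ is radial and the vertices are centered. Averaging over $v^*$ therefore turns $G$ into $V^{-1}\sum_vC_vW^v$, whose mean is $\nabla F(x)$. All $W^v$ have the same norm, so $\mathbb E\|G\|^2=Pd_p\mathcal I$.

For $i\ne j$, block $(i,j)$ of $\nabla^2F(x)$ is $\mathbb E[f(x+U)W_iW_j^\top]$. Block $(i,i)$ is
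$$
\int f(x+u)\,\nabla^2m(u_i)\prod_{j\ne i}m(u_j)\,du .
$$
Hence $\mathbb E[\Gamma\mid y]=\nabla^2F(y)h$, and averaging over $y$ gives the stated mean.

The variables $\xi_i=\langle W_i,h_i\rangle$ are independent and centered, with variances $\mathcal I\|h_i\|^2$. Writing $b=\omega\|\nabla^2m\|_\infty$, we obtain
$$
\mathbb E\|\Gamma\|^2\le2P(d_p\mathcal I^2+b^2)\|h\|^2
$$
and
$$
|h^\top\nabla^2F\,h|\le\mathbb E\Big|\Big(\sum_i\xi_i\Big)^2-\sum_i\xi_i^2\Big|+b\|h\|^2\le(2\mathcal I+b)\|h\|^2.
$$
Taking $K_1$ large enough proves the lemma. ∎

### 4.2 Curvature Along a Random Step

A step $\eta W$ has squared length of order $\eta^2P$, which is what smoothness alone charges. On average, however, this step only widens each block kernel slightly. These changes add in quadrature.

**Proposition 4.3 (Square-root curvature cost).** *Suppose $M\in C^4$, and let*
$$
\mathcal E(W)=F(x+\eta W)-F(x)-\eta\langle\nabla F(x),W\rangle .
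$$
*There is $K_2$ such that $\mathbb E|\mathcal E(W)|\le\frac12K_2\eta^2\sqrt P$ for all $x$ and all $\eta>0$.*

*Proof.* We bound the mean and the variance separately.

*Mean.* The point $\eta W$ plus an independent draw from $\mu$ has density $\bar m^{\otimes P}$, where $\bar m(u)=\mathbb Em(u-\eta W_1)$. Total variation is at most the $L^2$ distance between the square roots of the densities, and the square of that distance is subadditive over products. Since $0\le f\le1$,
$$
|\mathbb E\mathcal E(W)|\le\sqrt P\,\big\|\sqrt{\bar m}-\sqrt m\big\|_2 .
$$

Fix $u$, put $Y=m^{1/4}(u-\eta W_1)$, and let $Y'$ be the same function of an independent copy $W_1'$. Then $\bar m=\mathbb EY^4$, and Cauchy–Schwarz gives
$$
\operatorname{Var}(Y^2)=\tfrac12\mathbb E\big[(Y-Y')^2(Y+Y')^2\big]\le2\sqrt{\bar m}\,\big(\mathbb E(Y-Y')^4\big)^{1/2}.
$$
Where $\bar m>0$, we have $0\le\sqrt{\bar m}-\mathbb EY^2\le\operatorname{Var}(Y^2)/\sqrt{\bar m}$. Elsewhere this difference is zero. Integrating over $u$ gives
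$$
\big\|\sqrt{\bar m}-\mathbb EY^2\big\|_2^2\le4\eta^4\,\mathbb E\|W_1-W_1'\|^4\,\|\nabla m^{1/4}\|_4^4 .
$$
Taylor's formula in $L^2$ and $\mathbb EW_1=0$ also give
$$
\big\|\mathbb EY^2-\sqrt m\big\|_2\le\tfrac12\eta^2\,\mathbb E\|W_1\|^2\,\|\nabla^2\sqrt m\|_2 .
$$
Lemma 4.1 makes these constants finite, so $|\mathbb E\mathcal E(W)|\le C\eta^2\sqrt P$.

*Variance.* Let $W^{-i}$ be $W$ with block $i$ set to zero. The vector $D_i=\nabla_iF(x+\eta W^{-i})-\nabla_iF(x)$ is independent of $W_i$. Smoothness gives
$$
|\mathcal E(W)-\mathcal E(W^{-i})|\le\eta\|W_i\|\|D_i\|+\tfrac L2\eta^2\|W_i\|^2
$$
and
$$
\sum_i\|D_i\|^2\le2\|\nabla F(x+\eta W)-\nabla F(x)\|^2+2L^2\eta^2\sum_i\|W_i\|^2\le4L^2\eta^2\|W\|^2 .
$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) now yields
$$
\operatorname{Var}\mathcal E(W)\le\sum_i\mathbb E\big(\mathcal E(W)-\mathcal E(W^{-i})\big)^2\le C\eta^4P.
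$$
Finally, $\mathbb E|\mathcal E|\le|\mathbb E\mathcal E|+\sqrt{\operatorname{Var}\mathcal E}$. ∎

### 4.3 Stationarity Without a Bias Floor

Write $\Delta=F(0)-\inf f\le1$. The parameter $\kappa$ below is the expected increase in smoothed loss that we are prepared to tolerate.

**Theorem 4.4 (Finite-horizon stationarity).** *Suppose Assumption 1 holds and fix $\kappa\in(0,1]$.*

*(a) Let $S=K_1P$ and $T\ge S/\kappa^2$. The corrected update with $\beta=(\kappa^2/(ST^2))^{1/3}$ and $\eta=\sqrt{\beta/(2S)}$ satisfies*
$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{3(\Delta+\kappa)}{\kappa^{1/3}}\Big(\frac{K_1P}{T}\Big)^{2/3}.
$$

*(b) If $M\in C^4$ and $T\ge1$, the plain update with $\eta=(\kappa/(K_2\sqrt P\,T))^{1/2}$ satisfies*
$$
\mathbb E\|\nabla F(\hat x)\|^2\le\frac{\Delta+\kappa}{\kappa^{1/2}}\Big(\frac{K_2\sqrt P}{T}\Big)^{1/2}.
$$

*In both cases $\mathbb EF(\hat x)\le F(0)+\kappa$.*

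*Proof.* (a) The condition on $T$ gives $1/T\le\beta\le1/2$, and hence $L\eta\le1/2$. Put $e_t=g_t-\nabla F(x_t)$. Then $e_{t+1}$ is $(1-\beta)e_t$ plus two martingale differences, one from each estimator. Lemma 4.2 and $S\eta^2=\beta/2$ give $\mathbb E\|e_0\|^2\le S/T$ and
$$
\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+\tfrac\beta2\mathbb E\|g_t\|^2+\beta^2S .
$$
The descent lemma gives
$$
F(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2-\tfrac\eta4\|g_t\|^2+\tfrac\eta2\|e_t\|^2 .
$$
Thus $\Phi_t=\mathbb E[F(x_t)+\frac{\eta}{2\beta}\|e_t\|^2]$ satisfies
$$
\Phi_{t+1}\le\Phi_t-\tfrac\eta2\mathbb E\|\nabla F(x_t)\|^2+\tfrac12\eta\beta S .
$$
Summing and using $\beta T\ge1$, we find for every $t\le T$ that
$$
\mathbb EF(x_t)+\frac\eta2\sum_{s<t}\mathbb E\|\nabla F(x_s)\|^2\le F(0)+\eta\beta ST=F(0)+\frac{\kappa}{\sqrt2}.
$$
Both conclusions follow, since $\eta T=\kappa^{1/3}(T/S)^{2/3}/\sqrt2$.

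(b) Each $W^v$ has the law of $W$, and $0\le p_v\le2/V$. Lemma 4.2 and Proposition 4.3 give, conditionally on the history,
$$
\mathbb EF(x_{t+1})-F(x_t)+\eta\|\nabla F(x_t)\|^2=\mathbb E\sum_vp_v\mathcal E(W^v)\le K_2\eta^2\sqrt P=\frac\kappa T .
$$
Summing proves both conclusions. ∎

### 4.4 Limits of Forward-Only Search

Take $\kappa=1/8$ and simplex probes, and return $0$ when the budget is too small for Theorem 4.4. This gives admissible algorithms with
$$
\mathcal R(N,P)\le C_m(P/N)^{2/3},\qquad
\mathcal R(N,P)\le C_mP^{1/4}N^{-1/2}\quad\text{if }M\in C^4 .
$$
Neither expression can be improved uniformly by any power of $P$ or $N$.

**Theorem 4.5 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold for every kernel in Assumption 1 and every $N\ge2$.*

*(a) If $C\log^3N\le P\le N^{1/7}$, then $\mathcal R(N,P)\ge c\,(P/N)^{2/3}/\log^{20}N$.*

*(b) If $\sqrt P\le N\le cP^{3/2}$, then $\mathcal R(N,P)\ge c\,P^{1/4}N^{-1/2}$.*

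*Both bounds hold even for piecewise-constant $\{0,1\}$-valued losses with exact evaluations.*

Appendix A reduces exact evaluations to coin flips and proves (b). There, the optimizer must travel far along a hidden direction while staying in a ball of radius $O(P^{1/4})$.

Appendix B proves (a) with about $1/\nu$ stages that each cost about $P/\nu^2$ evaluations. Hiding one direction per stage is not enough, because a probe has length of order $\sqrt P$ and can magnify a weak guess. We therefore make each stage depend on *parities* of its hidden signs, about which a weak guess says almost nothing.

**Comparison at equal cost.** Give our methods the $\Theta(PT)$ evaluations of $T$ PolyStep iterations. Their bounds become $O(T^{-2/3})$ and $O(P^{-1/4}T^{-1/2})$, with constants independent of $P$. Le's bound at that cost is of order $\sqrt{P/T}$ plus its floor. We use neither the confinement condition (vi), the derivative condition (vii), nor the saturation bounds in (viii) of that paper.

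## 5 Related Work

**Smoothing discontinuous losses.** Optimization through mollifiers is classical (Ermoliev et al., 1995), and simultaneous perturbation with score weights is the mechanism of evolution strategies (Salimans et al., 2017). Andrieu et al. (2025) and Miasojedow and Zakrzewski (2026) analyze stochastic gradient descent on smoothings of irregular objectives, including shrinking radii, which we do not treat. Le's Proposition 4.7 removes the block-coupling part of the floor by perturbing the inactive blocks, but leaves the softmax and saturation terms. Even with our dimension-free smoothness constant, the usual stochastic gradient argument gives only $(P/N)^{1/2}$. Both of our rates improve on this.

**Variance reduction.** The corrected update combines the recursive momentum of Cutkosky and Orabona (2019) with the Hessian-aided gradient differences of Shen et al. (2019). Huang et al. (2020) and Fatkhullin et al. (2023) use this combination for policy gradients, and Arjevani et al. (2020) obtain the exponent $2/3$ from stochastic Hessian-vector products. The potential argument in Theorem 4.4(a) comes from this line of work. What we add there is an estimator with variance $O(P)$ for compactly supported kernels with unbounded scores.

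**Lower bounds.** Sequentially revealed stages go back to the chains of Carmon et al. (2020) and their stochastic versions (Arjevani et al., 2020). Xia and Yuan (2026) multiply a number of stages by a per-stage cost to obtain joint dimension and accuracy bounds for zeroth-order methods. Their target is ordinary or Goldstein stationarity of a Lipschitz objective, rather than the gradient of a prescribed smoothing of a bounded loss.

Our proofs borrow four further ideas:

- A clock coordinate, from lower bounds for local search (Zhang, 2009).
- Parity as a way to amplify uncertainty, as in the XOR lemma (Yao, 1982).
- Control of mutual information by a logarithmic Sobolev inequality (see Aras et al., 2019).
- The comparison of product mixtures behind Proposition 4.3, familiar from signal detection (Ingster and Suslina, 2003).

## 6 Discussion

### 6.1 Limitations

Our upper bounds concern the updates of Section 3, which we have not tested on networks. Their constants depend on the block dimension and the kernel. The lower bounds use admissibility, and we have not optimized their large constants or logarithmic factor. As in Le's theorem, a small smoothed gradient does not certify a local minimum of the original loss.

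### 6.2 Open Questions

The two upper bounds cross at $N=P^{5/2}$. We have not determined $\mathcal R(N,P)$ between $N\approx P^{3/2}$ and $N=P^7$, and a third method may do better there. Theorem 4.5 also does not cover $P$ below $C\log^3N$.

## 7 Conclusion

Joint polytope probes with affine weights reach stationarity of PolyStep's smoothed objective for every bounded measurable loss, with no bias floor. For smooth kernels and admissible algorithms, gradient norm $\nu$ costs $\Theta(\sqrt P\,\nu^{-4})$ evaluations in the high-dimensional range of Theorem 4.5. It costs $P\nu^{-3}$, up to logarithms, in the high-accuracy range.

## Appendix A: Exact Evaluations and the High-Dimensional Bound

Our hard losses use at most the first coordinate of each block, and we discard the other coordinates. The components of $U$ are then independent, identically distributed, and symmetric on $[-1,1]$, with a $C^2$ density. Write $\varsigma\le1$ for their second moment. All constants in the appendices are absolute.

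### A.1 From Coin Flips to Exact Values

A *Bernoulli query* at $y$ returns a fresh bit with mean $f(y)$.

**Lemma A.1 (Reduction).** *Let $(f_\sigma)$ be a finite family of measurable $[0,1]$-valued losses, equal to $1$ outside a bounded set, with smoothings $F_\sigma$. Let $\sigma$ be uniform. Suppose a set $\mathcal G$ and a number $\nu>0$ satisfy:*

1. *$F_\sigma\ge F_\sigma(0)-1/16$ everywhere, and $F_\sigma\ge F_\sigma(0)+3/8$ outside $\mathcal G$.*
2. *Every algorithm making $N$ Bernoulli queries has $\Pr(\hat x\in\mathcal G,\ \|\nabla F_\sigma(\hat x)\|\le\nu)\le1/4$.*

*Then every admissible algorithm making $N$ exact evaluations has $\mathbb E\|\nabla F(\hat x)\|^2\ge\nu^2/4$ on some piecewise-constant binary loss.*

*Proof.* Partition space into equal cubes. On each cube, let $\tilde f$ be an independent bit whose mean is the average of $f_\sigma$ over that cube. An exact evaluation of $\tilde f$ in a new cube can be simulated by one Bernoulli query at a uniform point of the cube. Repeated visits reuse the answer. Hence condition 2 applies to any algorithm run on $\tilde f$.

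Let $\tilde F$ be the smoothing of $\tilde f$, and let the mesh tend to zero. For fixed $\sigma$ and $x$, the means of $\tilde F(x)$ and $\nabla\tilde F(x)$ tend to $F_\sigma(x)$ and $\nabla F_\sigma(x)$, by uniform continuity of the kernel and its gradient. Their variances are at most a fixed multiple of the cube volume. These functions are uniformly bounded, uniformly Lipschitz, and constant outside a fixed compact set. The convergence is therefore uniform in $x$, in probability and in mean square.

Admissibility now gives $\mathbb E[F_\sigma(\hat x)-F_\sigma(0)]\le1/8+o(1)$. Condition 1 implies $\Pr(\hat x\notin\mathcal G)\le3/7+o(1)$. With condition 2,
$$
\mathbb E\|\nabla\tilde F(\hat x)\|^2\ge\Big(1-\frac37-\frac14\Big)\nu^2-o(1)>\frac{\nu^2}4
$$
for a fine enough mesh. Some realization of $\tilde f$ attains this bound. ∎

To check condition 2, we may fix the algorithm's random seed. Its *transcript*, the string of $N$ answers, then determines all queries and the output.

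### A.2 Proof of Theorem 4.5(b)

Let $\alpha=c_0(\sqrt P/N)^{1/4}\le c_0$ for a small constant $c_0$, and let $\ell=1/(64\alpha)\ge4$. Choosing $c\le(512c_0^2)^2$ ensures $\alpha^2\sqrt P\ge1/512$. For $\sigma\in\{\pm1\}^P$, put $v=\sigma/\sqrt P$ and
$$
f_\sigma(y)=\frac14+\alpha\big[\langle v,y\rangle\big]_{-\ell}^{\ell}
+\frac12\Big[\frac{\|y\|^2-P\varsigma}{32\sqrt P}\Big]_0^1
\qquad\text{for }\|y\|\le18\sqrt P,
$$
where $[\cdot]_a^b$ clips to $[a,b]$. These values lie in $[15/64,49/64]$. Set $f_\sigma=1$ elsewhere, and let $\mathcal G=\{\|x\|\le16P^{1/4}\}$.

**Values.** The variable $\|x+U\|^2-P\varsigma$ has mean $\|x\|^2$ and variance at most $4\|x\|^2+P$. At $x=0$ the linear term has mean zero, so $F_\sigma(0)\le17/64$. Outside $\mathcal G$, Chebyshev's inequality shows that the variable is at least $32\sqrt P$ with probability at least $31/32$. Thus $F_\sigma\ge46/64$ there, and condition 1 holds.

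**Gradients.** For $x\in\mathcal G$ we have $\|x+U\|\le17\sqrt P$, so the outer cutoff plays no role. If also $|\langle v,x\rangle|\le\ell/2$, then
$$
\langle v,\nabla F_\sigma(x)\rangle
\ge\alpha\Pr\big(|\langle v,U\rangle|<\ell/2\big)-\frac{\mathbb E|\langle v,x+U\rangle|}{32\sqrt P}
\ge\frac{3\alpha}4-\frac{\ell}{32\sqrt P}\ge\frac\alpha2 .
$$
With $\nu=\alpha/4$, it remains to show that $E=\{\hat x\in\mathcal G,\ |\langle v,\hat x\rangle|>\ell/2\}$ has probability at most $1/4$.

**Information.** Let $p_\sigma$ be the transcript law, and let $\sigma^i$ be $\sigma$ with sign $i$ flipped. This flip changes $f_\sigma(y)$ by at most $2\alpha|y_i|/\sqrt P$, and only when $\|y\|\le18\sqrt P$. There the Bernoulli means are bounded away from $0$ and $1$. The chain rule therefore gives
$$
\sum_i\mathrm{KL}(p_\sigma\|p_{\sigma^i})\le CN\alpha^2 .
$$

The logarithmic Sobolev inequality on the cube states that $\operatorname{Ent}(g^2)\le\frac12\sum_i\mathbb E(g(\sigma)-g(\sigma^i))^2$ (Boucheron et al., 2013, Theorem 5.1). Apply it to $g=\sqrt{p_\sigma}$ for each transcript and sum. Since $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$, the mutual information between $\sigma$ and the transcript is at most $CN\alpha^2$.

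If $\sigma$ and $\hat x$ were independent, Hoeffding's inequality would bound the probability of $E$ by $2e^{-b}$, where
$$
b=\ell^2\sqrt P/2048=2^{-23}\sqrt P/\alpha^2\ge2^{-23}c_0^{-2}.
$$
Data processing for the indicator of $E$ gives
$$
\Pr(E)\le\frac{CN\alpha^2+\log2}{b-\log2}=\frac{2^{23}Cc_0^4\,b+\log2}{b-\log2}\le\frac14
$$
for small $c_0$. Lemma A.1 yields $\mathcal R(N,P)\ge\alpha^2/64$. ∎

## Appendix B: The High-Accuracy Bound

Each stage hides a matrix of signs. A weak term pulls the leaves of a collection of binary trees toward these signs, and a fixed polynomial propagates their products to the roots. The next stage becomes visible only when a query correlates with those products. A clock lets all stages share two sets of trees.

### B.1 Construction

Let $C_0$ be a large constant, and let $k$ be a power of two with $C_0\log N\le k<2C_0\log N$. Set
$$
d=\Big\lfloor\frac P{4k}\Big\rfloor,\qquad h=\frac k{\sqrt d},\qquad
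n=\big\lceil(N/P)^{1/3}\big\rceil,\qquad \alpha=\frac1{nk^2}.
$$
With $C$ large, the hypotheses of Theorem 4.5(a) give $h\le1/3$, $d\ge P/(8k)$, and $n\ge P^2$.

**Coordinates.** Write $y=(t,hz)$, where $t$ is the clock. The vector $z$ consists of two *registers*. Each register has $d$ complete binary trees with $k$ leaves, with one coordinate per node. This uses $1+2d(2k-1)\le P$ coordinates. Define the boxes
$$
\mathcal X_r=\{-r\le t\le20n+r,\ \|hz\|_\infty\le r\}.
$$

**The fixed polynomial.** Let $\mathrm{ht}(a)$ be the height of node $a$, with leaves at height zero. Let $a',a''$ be the children of an internal node. Summing over both registers, put
$$
Q(z)=\frac1d\sum_a64^{-\mathrm{ht}(a)}\frac{z_a^4}4-\frac1d\sum_{a\text{ internal}}64^{-\mathrm{ht}(a)}z_az_{a'}z_{a''}.
$$
The smallest weight is $k^{-6}$. Obtain $\tilde Q$ by replacing each $z_a^4$ with $z_a^4-6\varsigma h^{-2}z_a^2$. By independence and symmetry of the components of $U$, the smoothing of $\tilde Q$ is $Q$ plus a constant.

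**Stages.** Stage $j\in\{1,\ldots,n\}$ uses register $j\bmod2$. It has an independent uniform matrix $\sigma_j\in\{\pm1\}^{d\times k}$, with row products $\tau_{ji}$. In that register, with $o$ denoting the root, set
$$
A_j=\frac1d\sum_i\tau_{ji}z_{io},\qquad
B_j=\frac1{dk}\sum_i\sum_{a\text{ leaf}}\sigma_{jia}z_{ia},
$$
$$
s_j=\mathbf 1\{A_j\ge0.1\},\qquad g_j=\mathbf 1\{A_j\ge0.3\},\qquad
\Lambda_j=10k\big(1+\sin(B_j/10)\big).
$$
Put $s_0=g_0=1$ and $\Lambda_0=0$.

**Clock windows.** For $0\le j\le n$, let $\chi_j(t)$ equal $1$ for $|t-20j|\le9$ and $0$ for $|t-20j|\ge11$. Let $\omega_j(t)$ equal $1$ for $|t-20j|\le13$ and $0$ for $|t-20j|\ge15$. Interpolate both linearly. Then $\sum_j\chi_j=1$ on $\mathcal X_4$, and $\omega_j\omega_l=0$ when $|j-l|\ge2$.

**The loss.** Define
$$
H=\tilde Q+200k\,t\Big(1-2\sum_j\chi_jg_j\Big)-\Big(\sum_j\omega_js_j\Big)\Big(\sum_j\omega_j\Lambda_j\Big).
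$$
Set $f_\sigma=\frac14+\alpha H+\frac12\mathbf 1\{y\notin\mathcal X_2\}$ on $\mathcal X_4$, and $f_\sigma=1$ elsewhere.

On $\mathcal X_4$ we have $|\tilde Q|\le Ckh^{-4}\le P^2\le n$. Hence $|H|\le Ckn$ and $\alpha|H|\le1/64$. It follows that $F_\sigma(0)\le17/64$, that $F_\sigma\ge15/64$ everywhere, and that $F_\sigma\ge47/64$ outside $\mathcal X_3$. Condition 1 of Lemma A.1 thus holds with $\mathcal G=\mathcal X_3$.

### B.2 Small Gradients Occur Only at the Last Stage

We first show that one nearly stationary tree computes its parity.

**Lemma B.1 (One tree).** *Fix leaf signs $\sigma_a$ with product $\tau$. Let $|\lambda|\le2$, $\vartheta\ge0$, and $\beta_a\ge1$, with $\beta_a=1$ whenever $|z_a|\le3$. Put $\pi_a=\lambda\sigma_a$ at a leaf and $\pi_a=z_{a'}z_{a''}$ otherwise. Define*
$$
r_o=\beta_oz_o^3-\pi_o-\vartheta\tau,\qquad
r_a=\beta_az_a^3-\pi_a-\tfrac1{64}z_{\mathrm{parent}(a)}z_{\mathrm{sibling}(a)}\quad(a\ne o),
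$$
*and $e=\max_a|r_a|$. Then $\|z\|_\infty\le\tau z_o+4+2e$. If $\lambda\ge1/2$, then also $\tau z_o\ge\frac12-51e$.*

*Proof.* Write $Z=\|z\|_\infty$, and suppose $Z>\max\{\tau z_o,2\}$. If a non-root node attains $Z$, its residual gives $Z^3\le2Z^2+e$. If the root attains $Z$, then $\tau z_o=-Z$ and $-\tau r_o\ge Z^3-Z^2$, which gives the same inequality. In all cases, therefore,
$$
Z\le\max\{\tau z_o,\,2+e\}.
$$
This implies $\tau z_o\ge-2-e$ and the first claim. It also gives the second claim when $e\ge1/20$.

Now suppose $\lambda\ge1/2$, $e<1/20$, and $\tau z_o<1/2$. Then $Z\le2.05$, so every $\beta_a=1$ and $Z^2/64+e<1/8$. Let $\tau_a$ be the product of the leaf signs in the subtree of $a$. Whenever $\tau_a\pi_a\ge1/4$, the residual gives $\tau_az_a^3\ge1/8$, and so $\tau_az_a\ge1/2$. The premise holds at the leaves, and it holds at any node whose children satisfy the conclusion. Induction gives $\tau z_o\ge1/2$, a contradiction. ∎

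**Lemma B.2 (Location of small gradients).** *If $x\in\mathcal X_3$ and $\|\nabla F_\sigma(x)\|\le\alpha k^{-8}$, then $s_n(x)=1$.*

*Proof.* Let $t_0$ be the clock coordinate of $x$, and let $\mathcal J=\{0\le j\le n:|t_0-20j|\le12\}$. This set has one or two elements. On $[t_0-1,t_0+1]$, the function $\chi_j$ vanishes unless $j\in\mathcal J$. For $j\in\mathcal J$, we have $\omega_j=1$ on this interval, and the windows of all other stages of the same parity vanish.

*Step 1: the smoothed terms.* A bar denotes smoothing at $x$. The clock, roots, and leaves are distinct coordinates, so each term of the expanded products in $H$ smooths factor by factor.

We have $\bar s_j=\Psi(A_j-0.1)$ and $\bar g_j=\Psi(A_j-0.3)$ for $j\ge1$, where $\Psi$ is the distribution function of $(k\sqrt d)^{-1}\sum_{i\le d}U_i$. Hoeffding's inequality gives
$$
\Psi(-0.1)=1-\Psi(0.1)\le\epsilon_0:=e^{-k^2/200}\le\frac1{520n}.
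$$
Also $\bar\Lambda_j=10k(1+\varrho\sin(B_j/10))$ with $\varrho\in[0.9,1]$, because the perturbation of $B_j$ is symmetric with variance at most $k^{-3}$.

Consider finally the smoothed indicator of $\{y\notin\mathcal X_2\}$. Its derivative in a register coordinate is zero when that coordinate lies in $[-1,1]$. Otherwise it is zero or has the sign of the coordinate. Its clock derivative is nonpositive for $t_0\le20n+1$ and nonnegative for $t_0\ge-1$.

*Step 2: the registers.* Fix $j\in\mathcal J\setminus\{0\}$. By Step 1, the derivative of $F_\sigma$ in the coordinate of $x$ at node $a$ of tree $i$ is
$$
\frac{\alpha\,64^{-\mathrm{ht}(a)}}{hd}\,r_{ia},
$$
with residuals of the form in Lemma B.1. The factors $\beta_a$ absorb the box indicator, since $h\le1/3$. The root coefficient $\vartheta$ is nonnegative, because $\Psi'\ge0$ and $s_j,g_j$ have nonpositive coefficients in $H$. The leaf coefficient is
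$$
\lambda=\varrho\cos(B_j/10)\sum_l\bar\omega_l\bar s_l\in[-2,2].
$$
Let $e_i=\max_a|r_{ia}|$. Since $h^2d=k^2$, we have $\|\nabla F_\sigma(x)\|^2\ge\alpha^2k^{-14}d^{-1}\sum_ie_i^2$. Hence $d^{-1}\sum_ie_i\le1/k$.

Call $x$ *open* if $0\in\mathcal J$, or if $A_l\ge0.2$ for some $l\in\mathcal J\setminus\{0\}$. Then $\sum_l\bar\omega_l\bar s_l\ge0.9$.

We claim that an open point has $A_j\ge0.4$ for every $j\in\mathcal J\setminus\{0\}$. Suppose $A_j<0.4$. Averaging the first bound of Lemma B.1 over the trees gives $|B_j|\le A_j+4+2/k\le5$. Thus $\lambda\ge0.81\cos(1/2)>1/2$. Averaging the second bound gives $A_j\ge1/2-51/k\ge0.4$, a contradiction.

*Step 3: the clock.* At an open point, $\bar g_j\ge1-\epsilon_0$ for all $j\in\mathcal J$. At any other point, $\bar g_j\le\epsilon_0$ for all $j\in\mathcal J$.

We have $\sum_j(t\chi_j)'=1$ and $|(t\chi_j)'|\le13n$. The smoothed middle term of $H$ therefore has clock derivative within $400k\cdot26n\epsilon_0\le20k$ of $-200k$ at an open point, and within $20k$ of $200k$ otherwise. The last term of $H$ is $80k$-Lipschitz in $t$. So $\partial_t\bar H\le-100k$ at an open point, and $\partial_t\bar H\ge100k$ otherwise.

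If $x$ is not open, then $t_0>12$ and Step 1 gives $\partial_tF_\sigma\ge100k\alpha$, contrary to the hypothesis. Hence $x$ is open. If $t_0\le20n+1$, then $\partial_tF_\sigma\le-100k\alpha$, again a contradiction. Thus $n\in\mathcal J$, and Step 2 gives $A_n\ge0.4$. ∎

### B.3 Each Stage Requires Many Queries

Let $y_1,\ldots,y_N$ be the Bernoulli queries and $y_{N+1}=\hat x$. For $j\ge1$, let $T_j$ be the first index $q$ such that $y_q\in\mathcal X_4$ and $s_l(y_q)=1$ for some $l\ge j$. Set $T_j=\infty$ if there is none, and put $T_0=1$ and $N_0=Pn^2$. Since $nN_0\ge N$, the event $T_n\le N+1$ implies one of the events
$$
E_j=\{T_j\le N+1,\ T_j-T_{j-1}\le N_0\},\qquad1\le j\le n .
$$

Fix $j$ and define a *truncated oracle* by two changes to $H$:

- Set $s_l=g_l=0$ for all $l\ge j$.
- Keep the term $\omega_{j-1}s_{j-1}\omega_j\Lambda_j$ only for the first $N_0$ queries in $\mathcal X_4$ with $s_{j-1}=1$.

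Generate the answers of both oracles from the same uniform variables. On $E_j$, they agree on all queries before $T_j$, because $g_l\le s_l$. Writing $\Pr'$ and $\mathbb E'$ for the truncated experiment, and keeping the original meaning of $s_l$, we obtain
$$
\Pr(E_j)\le\sum_{q\le N+1}\sum_{l\ge j}{\Pr}'\big(y_q\in\mathcal X_4,\ s_l(y_q)=1\big).\tag{B.1}
$$
For $l\ge j$, at most $N_0$ of the truncated Bernoulli means depend on $\sigma_l$, and they do so only through $\Lambda_l$. For $l>j$, none do, since nonadjacent windows are disjoint.

**Lemma B.3 (Parities remain hidden).** *Let $l\ge j$, let $I$ be a set of at most $2k$ rows, and let $\Phi$ be a function of the transcript with $|\Phi|\le1$. Then*
$$
\Big|\mathbb E'\Big[\Phi\prod_{i\in I}\tau_{li}\Big]\Big|\le2\cdot2^{-k|I|}.
$$

*Proof.* Fix all matrices except $\sigma_l$. Which answers depend on $\sigma_l$ is then determined by the preceding answers. The probability of a transcript is a product of factors $p$ or $1-p$, each of which extends to an entire function of the entries of $\sigma_l$. Hence $\mathcal A(\sigma_l)=\mathbb E'[\Phi\mid\sigma_l]$ extends to an entire function.

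Let $\sigma^\zeta$ be $\sigma_l$ with the rows in $I$ multiplied by a complex number $\zeta$, where $|\zeta|\le2$. On $\mathcal X_4$, these rows contribute at most $2|I|k\,(4/h)/(dk)\le16/\sqrt d$ to $B_l$ in modulus. Each affected mean $p$ therefore lies within $\varepsilon=C\alpha k/\sqrt d$ of its value at $\zeta=0$, which is in $[1/8,7/8]$.

For $\operatorname{Re}p>0$ we have $|p|\le\operatorname{Re}p+(\operatorname{Im}p)^2/(2\operatorname{Re}p)$. Applying this to $p$ and $1-p$ gives
$$
|p|+|1-p|\le1+C\varepsilon^2 .
$$
For an unaffected answer, this sum equals $1$. Every path in the tree of transcripts has at most $N_0$ affected answers, so backward induction gives
$$
|\mathcal A(\sigma^\zeta)|\le(1+C\varepsilon^2)^{N_0}\le\exp\Big(\frac{CP}{k^2d}\Big)\le e^{8C/k}\le2 .
$$

Now set $\psi(\zeta)=\mathbb E_{\sigma_l}\big[\mathcal A(\sigma^\zeta)\prod_{i\in I}\tau_{li}\big]$. The coefficient of $\zeta^r$ in $\mathcal A(\sigma^\zeta)$ has degree $r$ in the $k|I|$ signs of those rows. For $r<k|I|$, it is orthogonal to their full product. Thus $\psi$ vanishes to order at least $k|I|$ at zero and is bounded by $2$ on $|\zeta|\le2$. The Schwarz lemma gives $|\psi(1)|\le2\cdot2^{-k|I|}$. Averaging over the other matrices completes the proof. ∎

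### B.4 Proof of Theorem 4.5(a)

Fix a term of (B.1). Let $Y\in[-4,4]^d$ list the root coordinates of $y_q$ in the register of stage $l$, with $Y=0$ if $y_q\notin\mathcal X_4$. The event in that term is $\sum_i\tau_{li}Y_i\ge k\sqrt d/10$.

Expand the $2k$-th power of this sum. Apply Lemma B.3 to each monomial, with $I$ the set of indices of odd multiplicity. If $\xi_1,\ldots,\xi_d$ are independent signs with mean $2^{-k}$, the result is
$$
\mathbb E'\Big(\sum_i\tau_{li}Y_i\Big)^{2k}\le2\cdot4^{2k}\,\mathbb E\Big(\sum_i\xi_i\Big)^{2k}.
$$
Symmetrization and Khintchine's inequality give
$$
\Big\|\sum_i\xi_i\Big\|_{2k}\le d2^{-k}+2\sqrt{2kd}\le4\sqrt{kd}.
$$
By Markov's inequality, each term of (B.1) is at most $2(160/\sqrt k)^{2k}$. For large $C_0$,
$$
\Pr(T_n\le N+1)\le2n^2(N+1)\big(160/\sqrt k\big)^{2k}\le\frac14 .
$$

By Lemma B.2, an output in $\mathcal X_3$ with gradient norm at most $\nu=\alpha k^{-8}$ forces $T_n\le N+1$. This verifies condition 2 of Lemma A.1, and therefore
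$$
\mathcal R(N,P)\ge\frac1{4n^2k^{20}}\ge c\,\frac{(P/N)^{2/3}}{\log^{20}N}.\qquad∎
$$
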